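# Change-point detection for discrete sequences: the Kullback–Leibler risk of penalized likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $n$ independent letters from an alphabet of size $r$ is segmented by penalized maximum likelihood, and add-one frequencies are computed on the selected segments. We prove an oracle inequality with the Kullback–Leibler loss on both sides. It needs no assumption on the letter probabilities or on the segment lengths, and its remainder for $D$ segments can be taken of the minimax order $D(r+\log(n/D))$. We also determine its leading constant. For $r\ge3$ and a penalty $\beta\gtrsim r+\log n$ per segment, the best constant is $1+(r/\beta)^{\Theta(\beta/\log n)}$ until $\beta\log(\beta/r)$ reaches the order $\log^2n$. Beyond this threshold the inequality holds with constant one.

**Keywords:** Model selection – change-points – Kullback–Leibler risk – oracle inequality

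## 1 Introduction

Regions of a DNA sequence with stable letter frequencies are often located by maximizing a penalized likelihood over partitions into intervals. In the underlying model, $Y_1,\dots,Y_n$ are independent with values in $\{1,\dots,r\}$, $r\ge2$, and the function $s(t,i)=P(Y_t=i)$ is unknown.

Lebarbier and Nédélec [8] analysed this procedure by the method of Birgé and Massart [3]. The likelihood part of their Theorem 2.3 bounds the Hellinger risk by a multiple, larger than 2, of the best sum of a Kullback–Leibler bias and a penalty. It assumes that $s\ge\rho>0$ and that all partitions are built on a grid with cells of length at least $\Gamma\log^2n$. For the exhaustive search, the penalty for $D$ segments has order $rD\log(en/D)$. Cleynen and Lebarbier [5] extended the result to exponential families, under assumptions of the same kind.

Other work uses another loss or another estimator. The quadratic risk is treated in [1, 7], and the Hellinger risk of procedures based on tests in [2]. Cohen and Le Pennec [6] study penalized likelihood in great generality, but bound a Jensen–Kullback–Leibler risk, which is smaller than the Kullback–Leibler risk. Kullback–Leibler inequalities with constant one are known for aggregation under boundedness conditions [10]. They also follow from sequential mixture codes [12, 15], with a remainder of order $rD\log n$, but these mixtures do not select a segmentation.

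We keep the selection rule of [8] and add one to each count after the partition has been chosen. For the exhaustive search, this improves the theorem of [8] in four ways.

- The risk is the Kullback–Leibler risk.
- Both assumptions are removed.
- The alphabet size and the logarithm are added instead of multiplied, which is minimax optimal.
- The leading constant is close to one, and a lower bound shows that its distance to one is sharp up to a constant factor in the exponent.

A union bound over partitions does not give this result. Indeed, the add-one estimator has Kullback–Leibler deviations of order $x\log x$ at confidence level $1-e^{-x}$ (Mourtada [9]), and each letter missed by the sample can cost $\log n$. We use instead the fact that the selected partition cannot be improved by merging or splitting segments. Such comparisons are familiar in least-squares segmentation; see for instance [4].

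Section 2 presents the procedure and the main theorem. Section 3 collects elementary tools. Section 4 proves the bounds on fixed partitions and around fixed points, and Section 5 proves the theorem.

## 2 Model selection procedure

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Models and estimators

Let $m_f$ be any partition of $\{1,\dots,n\}$ into intervals, called *cells*. The cells may be singletons. Let $\mathcal M_n$ be the collection of all partitions into intervals that are unions of cells. We write $|m|$ for the number of segments of $m$, and $m\vee m'$ for the common refinement of two partitions.

For an interval $I$, define the vectors $N_I$ and $\mu_I$ by
$$N_I(i)=\sum_{t\in I}\mathbb 1_{\{Y_t=i\}},\qquad \mu_I(i)=\sum_{t\in I}s(t,i).$$
For $t\in J\in m$, the projection of $s$, the maximum likelihood estimator and the add-one estimator are
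$$\bar s_m(t,i)=\frac{\mu_J(i)}{|J|},\qquad \hat s_m(t,i)=\frac{N_J(i)}{|J|},\qquad \check s_m(t,i)=\frac{N_J(i)+1}{|J|+r}.$$
Some smoothing is necessary, because the Kullback–Leibler risk of $\hat s_m$ is in general infinite.

### 2.2 The risk on a given partition

For $x,y\ge0$ put
$$k(x,y)=x\log(x/y)-x+y,\qquad d(x,y)=(\sqrt x-\sqrt y)^2,$$
with $k(0,y)=y$, and $k(x,0)=\infty$ for $x>0$. For vectors, both functions are summed over the coordinates. With $s_t=s(t,\cdot)$, the losses are
$$l(s,u)=\sum_{t=1}^nk(s_t,u_t),\qquad nh^2(s,u)=\frac12\sum_{t=1}^nd(s_t,u_t).$$
The first is the Kullback–Leibler loss $l_2$ of [8], and the second is the Hellinger loss used there. If $v$ is constant on the segments of $m$, then
$$l(s,v)=l(s,\bar s_m)+l(\bar s_m,v).\tag{2.1}$$
We measure the noise on an interval by
$$\zeta_I=\sum_{i=1}^r\bigl[1+d(N_I(i),\mu_I(i))\bigr]^{3/2}.$$

**Proposition 2.1.** *For every partition $m$, $\mathbb E\,l(s,\check s_m)\le l(s,\bar s_m)+r|m|$. Moreover, for an absolute constant $C_1$,*
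$$\max\{l(s,\check s_m),\,nh^2(s,\hat s_m)\}\le l(s,\bar s_m)+C_1\sum_{J\in m}\zeta_J.\tag{2.2}$$

The first bound is the classical benchmark for the add-one rule. Both are proved in Section 4.

### 2.3 Model selection

Let $\gamma(u)=-\sum_t\log u(t,Y_t)$. As in [8], we select any
$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M_n}\{\gamma(\hat s_m)+\mathrm{pen}(m)\}.$$

#### 2.3.1 The main theorem

**Theorem 2.2.** *There are absolute constants $C_0$, $C$ and $n_0$ such that the following holds for all $\tau,\kappa\ge C_0$.*

*1. Let $\mathrm{pen}(m)=\phi(|m|)$, where $\phi$ is concave on $[0,n]$, differentiable on $(0,n]$, vanishes at $0$, and satisfies*
$$\phi'(x)\ge\max\{\tau r,\ \kappa\log(en/x)\},\qquad 0<x\le n.\tag{2.3}$$
*Then, for all $n$, $r$, $m_f$ and $s$,*
$$\mathbb E\,l(s,\check s_{\hat m})\le\inf_{m\in\mathcal M_n}\Bigl\{\bigl(1+\tau^{-\kappa/50}\bigr)\,l(s,\bar s_m)+C\,\mathrm{pen}(m)\Bigr\}.\tag{2.4}$$
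*The same bound holds for $\mathbb E[nh^2(s,\hat s_{\hat m})]$.*

*2. Let $n\ge n_0$ and $r\ge3$, and let the cells be singletons. Let $\mathrm{pen}(m)=\beta|m|$, where $\beta=\tau r=\kappa\log(en)$. If $\tau^{-21\kappa}\ge n^{-1/4}$, then there is an $s$ such that*
$$\mathbb E\,l(s,\check s_{\hat m})\ge\bigl(1+\tau^{-21\kappa}\bigr)\,l(s,\bar s_{m_0})+n^{1/5}.$$
*Here $m_0$ is the partition with one segment, and $\mathrm{pen}(m_0)\le\log^2(en)$.*

#### 2.3.2 Choice of the penalty

The penalty $r|m|(\alpha\log(n/|m|)+\alpha')$ of [8] satisfies (2.3) when $\alpha'\ge2\alpha\ge2C_0$. We discuss two other choices, with singleton cells.

**A minimax penalty.** Take $\mathrm{pen}(m)=C_0|m|\bigl(r+\log(e^2n/|m|)\bigr)$. Let $\mathcal P_D$ be the set of all $s$ that are constant on the segments of some partition into $D$ intervals. By (2.4), simultaneously for all $D$,
$$\sup_{s\in\mathcal P_D}\mathbb E\,l(s,\check s_{\hat m})\le CD\bigl(r+\log(en/D)\bigr).$$

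No estimator improves this order when $3\le D\le n/r$. Theorem 2 of [7] states that the minimax risk over $\mathcal P_D$ in squared Euclidean norm is at least $cD\log(en/D)$ for $3\le D\le n$. Pinsker's inequality transfers this bound to $l$.

For the term $Dr$, fix $D$ segments of length at least $r$ and put $r'=2\lfloor r/2\rfloor$. On a segment $J$, give the letters $2i-1$ and $2i$ the probabilities $(1\pm\theta_J)/r'$, in either order, where $\theta_J^2=r'/(8|J|)$. Two such functions that differ in one order satisfy $1/8\le nh^2\le1/4$. Assouad's lemma [13] and $l\ge2nh^2$ give the lower bound $cDr$.

**A linear penalty.** Take $\mathrm{pen}(m)=\beta|m|$ with $\beta\ge C_0\max\{r,\log(en)\}$. In the range of part 2, the best leading constant in (2.4) is
$$1+(r/\beta)^{\Theta(\beta/\log n)}.$$
Since $l(s,\bar s_m)\le n\log r$, the theorem also shows when the exact inequality
$$\mathbb E\,l(s,\check s_{\hat m})\le\inf_m\{l(s,\bar s_m)+C\beta|m|\}\quad\text{for all }s$$
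is true.

- It holds if $\beta\log(\beta/r)\ge50\log^2(en)$.
- It fails, for $r\ge3$ and large $n$, if $\beta\log(\beta/r)\le\frac1{84}\log^2n$.

For the DNA alphabet, a penalty $\kappa\log(en)$ per segment with $\kappa$ fixed thus gives the constant $1+(\log n)^{-\Theta(\kappa)}$. The constant one requires $\beta$ of order at least $\log^2n/\log\log n$.

**Remark 1.** Inequality (2.4) does not extend to arbitrary collections with the weights allowed in [8]. Let $r=2$, and let the collection consist of $m_0$ and the partition $m_1$ that isolates the point 1. Take penalties $\mathrm{pen}(m_0)<\mathrm{pen}(m_1)$ that do not depend on $n$. If $s(1,1)=1/2$ and $s(t,1)=0$ for $t>1$, then $l(s,\bar s_{m_1})=0$. With probability $1/2$ the letter 1 does not appear and $m_0$ is selected, so the risk is at least $\frac14\log n-1$.

## 3 Glossary

### 3.1 Ville's maximal inequality

Let $Z_1,\dots,Z_n$ be independent and nonnegative, with means at most 1. Ville's inequality [14] states that $P(\max_{j\ge0}Z_1\cdots Z_j\ge x)\le1/x$. The square root of this maximum therefore has mean at most 2. Applying this on each side of a fixed point $t_0$ gives
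$$\mathbb E\max_{I\ni t_0}\prod_{t\in I}Z_t^{1/2}\le4,\tag{3.1}$$
where $I$ ranges over intervals.

### 3.2 Bounds for the Kullback–Leibler information

The functions $k$ and $d$ are jointly convex and homogeneous of degree one, hence subadditive. We use the following elementary facts without comment:

- $d\le k$, and $\sqrt d$ is a distance;
- $k(x,y)\le Cd(x,y)$ if $x\le16y$;
- $x\le4d(x,y)$ and $cx\log(x/y)\le k(x,y)\le x\log(x/y)$ if $x\ge4y$.

Suppose an interval $K$ is divided into intervals $I$, carrying vectors $a_I\ge0$ with sum $a_K$. For every $q\in\mathbb R_+^r$,
$$\sum_Ik(a_I,|I|q)=\sum_Ik\Bigl(a_I,\frac{|I|}{|K|}a_K\Bigr)+k(a_K,|K|q).\tag{3.2}$$
When $a_I=N_I$, the sum on the right is the decrease of the minimal contrast obtained by dividing $K$.

Put $g(w)=\log_+(1/w)$.

**Lemma 3.1.** *Let $x,y\ge0$ and $w>0$.*

*(a) $xg(w)\le k(x,w)+1$.*

*(b) If $y\le4w$ or $x=0$, then $k(x,w)\le C[k(x,y)+d(y,w)]$. This also holds for $w=0$.*

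*(c) $k(x,w)\le C\bigl[k(y,w)+(1+d(x,y))^{3/2}\bigr]+xg(e^3w)$.*

*Proof.* Part (a) follows from $x\log x-x\ge-1$.

For (b), the case $w=0$ is immediate. If $x\le16w$, use $k(x,w)\le Cd(x,w)$ and the triangle inequality. Otherwise $x>4y$, and $k(x,w)\le x\log(4x/y)\le Ck(x,y)$.

For (c), suppose first that $w\ge1$.

- If $x\le16w$, argue as in (b).
- If $16w<x\le4y$, then $k(x,w)\le4y\log(4y/w)\le Ck(y,w)$.
- If $x>16w$ and $x>4y$, then $k(x,w)\le x\log x$ and $x\le4d(x,y)$.

The case $w<1$ reduces to $w=1$, because
$$k(x,w)\le k(x,1)+3x+xg(e^3w),\qquad x\le k(x,1)+2,\qquad k(y,1)\le k(y,w)+1.\qquad\square$$

## 4 Proofs of the bounds on one partition and around one point

### 4.1 Proof of Proposition 2.1

Since $|J|\log(1+r/|J|)\le r$, the contribution of $J$ to $l(\bar s_m,\check s_m)$ is at most
$$r+\sum_i\mu_J(i)\log\frac{\mu_J(i)}{N_J(i)+1}=\sum_ik\bigl(\mu_J(i),N_J(i)+1\bigr).$$
A sum $N$ of independent Bernoulli variables with mean $\mu>0$ satisfies
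$$\mathbb E\frac1{N+1}=\int_0^1\mathbb Ex^N\,dx\le\int_0^1e^{-\mu(1-x)}dx\le\frac1\mu.$$
Jensen's inequality and (2.1) give the first assertion.

Lemma 3.1(c), with $y=N_J(i)$ and $w=y+1$, bounds the same contribution by $C\zeta_J$. Finally, the triangle inequality gives $nh^2(s,\hat s_m)\le l(s,\bar s_m)+\sum_Jd(\mu_J,N_J)$. $\square$

### 4.2 Intervals containing a given point

The next lemma uses the method of mixtures [11]. Let $e_1,\dots,e_r$ be the canonical basis of $\mathbb R^r$, and put $\lambda(I)=\log\log(e^2|I|)$.

**Lemma 4.1.** *Let $X_t\in\{0,e_1,\dots,e_r\}$ be independent, and fix $t_0$. For an interval $I$, let $x_i(I)=k(N,\mu)$, where $N=\sum_{t\in I}X_t(i)$ and $\mu=\mathbb EN$. There is a function $\xi\ge0$ of $(X_t)$, with $\mathbb Ee^\xi\le17$, such that almost surely, for every $I\ni t_0$,*
$$\sum_ix_i(I)\le C\bigl[r+\xi+\lambda(I)\bigr],\qquad\sum_i(1+x_i(I))^{3/2}\le C\bigl[r+(\xi+\lambda(I))^{3/2}\bigr].$$

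*Proof.* In this proof $N_I$ and $\mu_I$ refer to the sequence $(X_t)$. For $\theta\in\mathbb R^r$ let
$$S(\theta)=\max_{I\ni t_0}\exp\Bigl\{\frac12\sum_i\bigl[\theta_iN_I(i)-(e^{\theta_i}-1)\mu_I(i)\bigr]\Bigr\}.$$
Since $\mathbb Ee^{\langle\theta,X_t\rangle}=1+\sum_i(e^{\theta_i}-1)\mathbb EX_t(i)$, inequality (3.1) gives $\mathbb ES(\theta)\le4$.

Write $I^-=I\cap[1,t_0]$ and $I^+=I\setminus I^-$. Let $\sigma_i(I)$ be the least power of two whose square is at least $1+\max\{\mu_{I^-}(i),\mu_{I^+}(i)\}$. Then
$$(1+\mu_I(i))/2\le\sigma_i(I)^2\le4(1+\mu_I(i)).$$
Let $\Sigma_j$ be the set of vectors $\sigma(I)$ with $I\ni t_0$ and $|I|\le2^j$. On each side of $t_0$, every rounded coordinate is monotone in the endpoint and changes at most $j+1$ times. Hence $|\Sigma_j|\le4r^2(j+1)^2$.

To $v\in\mathbb Z^r$ with $p$ nonzero coordinates, give the weight
$$\varpi(v)=2^{-p}\binom rp^{-1}\prod_{v_i\ne0}\frac1{4v_i^2}.$$
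These weights sum to at most 2. Define
$$e^\xi=1+\sum_{j\ge0}\frac1{(j+1)^2|\Sigma_j|}\sum_{\sigma\in\Sigma_j}\sum_v\varpi(v)\,S\bigl((v_i/\sigma_i)_i\bigr).$$
Then $\mathbb Ee^\xi\le17$.

Fix $I$ and a letter, and omit them from the notation. We claim that some integer $v$ satisfies
$$|v|\le C(1+x),\qquad\theta N-(e^\theta-1)\mu\ge x/2-C\quad\text{for }\theta=v/\sigma.\tag{4.1}$$
If $N=0$, then $x=\mu$ and $v=-\sigma$ works.

If $N\ge1$, let $\theta^*=\log(N/\mu)$ and obtain $v$ by rounding $\sigma\theta^*$ towards zero. If $v\ne0$, then $\theta/\theta^*\in[1/2,1]$, and concavity gives the lower bound $x/2$. If $v=0$, then $|\theta^*|<1/\sigma\le1$, so $x\le C\mu\theta^{*2}\le C$. The bound on $|v|\le\sigma|\theta^*|$ follows from three cases.

- If $|\theta^*|\le1$, then $\sigma^2\le C\mu$ and $x\ge c\mu\theta^{*2}$.
- If $\theta^*>1$, then $\sigma\le CN$ and $x\ge cN\theta^*$.
- If $\theta^*<-1$, then $x\ge c\mu$ and $\sigma|\theta^*|\le C\sqrt\mu\log\mu\le C\mu$.

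Now order the $x_i(I)$ as $x_{(1)}\ge\dots\ge x_{(r)}$. Use (4.1) on the $p$ largest, put $v_i=0$ for the other letters, and take $j=\lceil\log_2|I|\rceil$. The definition of $\xi$ gives
$$\frac14\sum_{i\le p}x_{(i)}\le\xi+C\lambda(I)+Cp\log\frac{er}p+2\sum_{i\le p}\log(1+x_{(i)}).$$
After absorbing the last sum, we get
$$\sum_{i\le p}x_{(i)}\le C\bigl[\xi+\lambda(I)+p\log(er/p)\bigr].$$
The case $p=r$ is the first assertion. We also get $x_{(p)}\le C[(\xi+\lambda(I))/p+\log(er/p)]$. Raising this to the power $3/2$ and summing over $p$ gives the second assertion. $\square$

For a fixed partition $m'$, define
$$U(m')=\sum_{J\in m'}\max_I\{\zeta_I+k(N_I,\mu_I)\},$$
where $I$ ranges over the subintervals of $J$ that contain an endpoint of $J$. Lemma 4.1, the bound $\lambda(I)^{3/2}\le C\log(e|J|)$ and Jensen's inequality give
$$\mathbb EU(m')\le C|m'|\bigl(r+\log(en/|m'|)\bigr).\tag{4.2}$$

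## 5 Proofs of the risk bounds for the penalized estimator

### 5.1 The upper bound

The constants $c$ and $C$ below do not depend on $C_0$, which is chosen last. Fix $m\in\mathcal M_n$ and write
$$u=\bar s_m,\qquad\nu_I=\sum_{t\in I}u_t,\qquad H=\sum_td(s_t,u_t)\le l(s,u),\qquad m^+=m\vee\hat m,$$
$$D=|m|,\qquad\hat D=|\hat m|,\qquad\hat L=\log(en/\hat D),\qquad\hat\beta=\phi'(\hat D).$$
The function $\phi$ is increasing and subadditive. The ratio $\phi(x)/x$ is nonincreasing and at least $\phi'(x)$.

By (2.1),
$$l(s,\bar s_{\hat m})=l(s,u)-G+F,\qquad G=l(\bar s_{m^+},u),\qquad F=l(\bar s_{m^+},\bar s_{\hat m}).\tag{5.1}$$
Thus $G$ is the bias removed by the change-points of $\hat m$, and $F$ is the cost of missing those of $m$. Put $V=\sum_{K\in\hat m}\zeta_K$. Propositions 5.3 and 5.4 show that $G$ pays for $V$, and Proposition 5.5 bounds $F$.

For a set $\mathcal E$ of pairs $(t,i)$, let $N_I(\mathcal E)=\#\{t\in I:(t,Y_t)\in\mathcal E\}$, and let $\mu_I(\mathcal E)$ be the sum of $s(t,i)$ over $(t,i)\in\mathcal E$ with $t\in I$.

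#### 5.1.1 Exponential bounds

Let $X_t=e_{Y_t}$ and $X_t^\circ=X_t\mathbb 1\{s(t,Y_t)\le4u(t,Y_t)\}$. Write $N_I^\circ$ and $\mu_I^\circ$ for the counts and means of $X^\circ$. For each interval $I$, let $\xi(I)$ be the largest of three variables:

- the variable of Lemma 4.1 for $(X_t)_{t\in I}$, with $t_0=\min I$;
- the same variable for $(X^\circ_t)_{t\in I}$;
- $\bigl(\sum_{t\in I}g(|I|s(t,Y_t))-r\bigr)_+$.

Since $\mathbb Ee^{g(|I|s(t,Y_t))}\le1+r/|I|$, we have $\mathbb Ee^{\xi(I)}\le36$.

**Lemma 5.1.** *There is $\xi^*\ge0$, with $\mathbb Ee^{\xi^*}\le2$, such that every family of $p$ disjoint intervals satisfies*
$$\sum_I\xi(I)\le7p\log(en/p)+\xi^*.\tag{5.2}$$
*Moreover, there are numbers $\eta_K\ge0$, $K\in\hat m$, such that $\log|K|\le\hat L+\eta_K$ and*
$$\sum_K\eta_K^{3/2}\le C\bigl(\hat D+(\xi^*)^{3/2}\bigr),\qquad\zeta_K\le C\bigl(r+\hat L^{3/2}+\eta_K^{3/2}\bigr).\tag{5.3}$$
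*Every initial subinterval $I$ of $K$ satisfies*
$$k(N^\circ_I,\mu_I^\circ)\le C(r+\hat L+\eta_K).\tag{5.4}$$

*Proof.* There are at most $(en/p)^{2p}$ families of $p$ disjoint intervals, and within a family the $\xi(I)$ are independent. So (5.2) holds with
$$e^{\xi^*}=1+\sum_{p=1}^n72^{-p}(en/p)^{-2p}\sum_{\text{families of size }p}e^{\sum_I\xi(I)}.$$
Put $\eta_K=(\xi(K)-7\hat L)_++\log_+(|K|\hat D/n)$. By (5.2), the $j$-th largest of the $\xi(K)$ is at most $7\hat L+7\log(\hat D/j)+\xi^*/j$. Together with $\log_+^{3/2}x\le Cx$, this gives the first bound in (5.3). The other bounds follow from Lemma 4.1. $\square$

**Lemma 5.2.** *Let $Z_t$ be independent Bernoulli variables with means $p_t$, and let $T,x\ge1$. With the maximum taken over families of disjoint intervals,*
$$\mathbb E\max\sum_I\Bigl(\sum_{t\in I}(Z_t-Tp_t)-x\Bigr)_+\le T^{1-x}\sum_tp_t.$$

*Proof.* Read an interval from left to right. The excess of the partial sum over $x$ increases by at most 1 at each step. It can increase at $t$ only if $Z_t=1$ and
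$$\max_{t'\le t}\sum_{t'\le v<t}(Z_v-Tp_v)>x-1.$$
This last event is independent of $Z_t$. Since $\mathbb ET^{Z_v-Tp_v}\le1$, Ville's inequality, applied backwards from $t-1$, bounds its probability by $T^{1-x}$. Sum over $t$. $\square$

#### 5.1.2 Control of the noise on the selected segments

**Proposition 5.3.** *We have $V\le C\tau^{-1/5}\phi(\hat D)+R_1$, where $R_1\ge0$ and $\mathbb ER_1\le C(D+\tau^{-\kappa}H)$.*

*Proof.* Since $\hat\beta\ge\tau r$ and $\hat D\hat\beta\le\phi(\hat D)$, it suffices to prove
$$V\le C\hat D(r+\hat\beta^{4/5})+R_1.\tag{5.5}$$
We attach the selected segments to a small set of points.

*Anchors.* Call $t$ an *anchor* if at least one of the following holds:

- $t$ is the last point of a segment of $m$;
- the integer part of $\sum_{v\le t}d(s_v,u_v)$ increases at $t$;
- $s(t,Y_t)>4u(t,Y_t)$.

Whether $t$ is an anchor depends only on $Y_t$. The set $A$ of anchors satisfies $\mathbb E|A|\le D+5H$.

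Let $I$ be an interval with no anchor. Then $u$ is constant on $I$, $N_I=N_I^\circ$ and $\mu^\circ_I\le4\nu_I$. Also $d(\mu_I^\circ,\nu_I)\le\sum_{t\in I}d(s_t,u_t)<1$, because $d(0,y)\le d(x,y)$ for $x>4y$. Lemma 3.1(b) gives
$$k(N_I,\nu_I)\le C\bigl[k(N_I^\circ,\mu_I^\circ)+1\bigr].\tag{5.6}$$

*Weights.* For $t\le a$, let $\xi_{t,a}$ be the variable of Lemma 4.1 with $t_0=t$, for the sequence $X$ in which $X_t$ and $X_a$ are replaced by 0. It is independent of $(Y_t,Y_a)$. By subadditivity of $d$, every interval $K\ni t$ satisfies
$$\zeta_K\le C\bigl[r+(\xi_{t,a}+\lambda(K))^{3/2}\bigr].\tag{5.7}$$

Let $a^-$ be the first point of the cell containing $a$, and let $\omega(j)=1/(j\log^2(ej))$. Define
$$\pi(a,a)=\mathbb 1_{\{a\in A\}},\qquad\pi(t,a)=\mathbb 1_{\{a\in A,\ t\notin A\}}\frac{\omega(a^--t)}{r\,u(t,Y_t)}\quad\text{for }t<a^-,$$
and put $\pi(t,a)=0$ otherwise. We have $\mathbb E[\mathbb 1_{\{t\notin A\}}/u(t,Y_t)]\le4r$, and $\omega$ is summable. By independence,
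$$\Pi=\sum_{t\le a}\pi(t,a)e^{\xi_{t,a}}\quad\text{satisfies}\quad\mathbb E\Pi\le C(D+H).$$
We take $R_1=C\bigl((\xi^*)^{3/2}+\tau^{-\kappa}\Pi\bigr)$.

*Two reductions.* If $\hat L\le\hat\beta^{1/2}$, then (5.5) follows from (5.3). Assume therefore that $\hat L>\hat\beta^{1/2}$. By (2.3), this implies $\kappa\le\hat\beta^{1/2}$.

Call $K\in\hat m$ *regular* if $\eta_K\le\hat L$ and if its right neighbour $K'$, when there is one, has $\eta_{K'}\le\hat L$. By (5.3), the other segments contribute at most $C(r\hat D+(\xi^*)^{3/2})$ to $V$.

*Regular segments have a large weight.* We show that every regular $K$ satisfies
$$\sum_{t\in K}\sum_{a\ge t}\pi(t,a)\ge c\hat\beta^{-4}.\tag{5.8}$$
This is clear if $K$ contains an anchor, so suppose that it does not. Since $n$ is an anchor, $K'$ exists. By (5.4) and (5.6), every initial subinterval $I$ of $K$ or of $K'$ with no anchor satisfies
$$k(N_I,\nu_I)\le C(r+\hat L)\le\delta\hat\beta,\tag{5.9}$$
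where $\delta=C/C_0$ is as small as we wish.

Merging $K$ and $K'$ cannot improve the criterion. By (3.2), for every $q$,
$$\hat\beta\le\phi(\hat D)-\phi(\hat D-1)\le k(N_K,|K|q)+k(N_{K'},|K'|q).\tag{5.10}$$
Let $u_K$ be the value of $u$ on $K$. If $K'$ had no anchor, (5.9) and (5.10) with $q=u_K$ would give $1\le2\delta$. So let $a$ be the first anchor of $K'$, and put $I=K'\cap[1,a^-)$. We claim that
$$\sum_{t\in K}\frac1{u(t,Y_t)}\ge c\,\frac{|K|+|I|}{\hat\beta}.\tag{5.11}$$

The left side is at least $|K|$, so we may assume $I\ne\emptyset$. Then $u=u_K$ on $K\cup I$. Let $q=N_{K'}/|K'|$. Splitting $K'$ after $I$ cannot improve the criterion, so
$$k(N_I,|I|q)\le\phi(\hat D+1)-\phi(\hat D)\le\hat\beta.$$
With (5.9), this gives $d(u_K,q)\le4\hat\beta/|I|$. There are two cases.

- Some letter $i$ occurring in $K$ has $u_K(i)>4q(i)$. Then $u_K(i)\le16\hat\beta/|I|$, and (5.11) follows.
- No such letter exists. Then Lemma 3.1(b) applies to every coordinate, and (5.10) gives
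$$\hat\beta\le k(N_K,|K|q)\le C\bigl(\delta\hat\beta+4\hat\beta|K|/|I|\bigr).$$
For small $\delta$ this forces $|I|\le C|K|$, and (5.11) follows again.

For $t\in K$ we have $a^--t\le|K|+|I|$. Regularity gives $\log(e(|K|+|I|))\le C\hat\beta$, and $r\le\hat\beta$. Hence (5.11) implies (5.8).

*Summation.* Let $\xi_K$ be the minimum of $\xi_{t,a}$ over $t\in K$ and $a\ge t$. By (5.8), the sum of $e^{\xi_K}$ over regular segments is at most $C\hat\beta^4\Pi$.

Put $y=\log(\hat\beta^4\tau^\kappa)$. Then $y\le C\hat\beta^{1/2}\log\hat\beta$, so $y^{3/2}\le C\hat\beta^{4/5}$. For regular $K$ we also have $\lambda(K)\le C\log\hat\beta$. Using $\xi_K^{3/2}\le C(y^{3/2}+e^{\xi_K-y})$ in (5.7), we obtain
$$\sum_{K\text{ regular}}\zeta_K\le C\hat D(r+\hat\beta^{4/5})+C\tau^{-\kappa}\Pi.$$
This proves (5.5). $\square$

#### 5.1.3 Control of the selected penalty

**Proposition 5.4.** *Let $T=\tau^{1/10}$. Then $\phi(\hat D)\le C(TG+V+R_2)$, where $R_2\ge0$ and*
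$$\mathbb ER_2\le C\phi(D)+T^{1-\kappa/4}\,l(s,u).$$

*Proof.* Let $p=|m^+|$. For $I\in m^+$ put $w_I(i)=\nu_I(i)+|I|p/n$. All sums over $I$ below are over $m^+$. By subadditivity,
$$\sum_Ik(\mu_I,w_I)\le G+rp.$$
Each $I$ is a segment of $\hat m$ or contains an endpoint of a segment of $m$. Hence $\sum_I\zeta_I\le V+2U(m)$.

The definition of $\hat m$, identity (3.2) and Lemma 3.1(c) give
$$\begin{aligned}\phi(\hat D)-\phi(D)&\le\gamma(\hat s_m)-\gamma(\hat s_{m^+})\le\sum_Ik(N_I,w_I)\\&\le C\bigl(G+rp+V+U(m)\bigr)+\sum_{I,i}N_I(i)\,g(ew_I(i)).\end{aligned}\tag{5.12}$$

We express the last sum through sets that do not depend on the data:
$$\mathcal B_z=\{(t,i):e\,u(t,i)<e^{-z}\le s(t,i)\},\qquad z\ge0.$$
Let $\mathcal Z_I$ be the possibly empty interval $[\log|I|,\log(n/(ep))]$. For $t\in I$,
$$g(ew_I(i))\le\int_{\mathcal Z_I}\mathbb 1\{e\,u(t,i)<e^{-z}\}\,dz\le g(w_I(i)),$$
because the integral equals $g(e|I|\max\{u(t,i),p/n\})$. The part of the integral where $s(t,i)<e^{-z}$ is at most $g(|I|s(t,i))$. The definition of $\xi(I)$ and Lemma 3.1(a) therefore give
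$$\sum_iN_I(i)g(ew_I(i))\le r+\xi(I)+\int_{\mathcal Z_I}N_I(\mathcal B_z)\,dz,\qquad\int_{\mathcal Z_I}\mu_I(\mathcal B_z)\,dz\le k(\mu_I,w_I)+r.$$

Let $\rho_z$ be the maximum in Lemma 5.2 for $Z_t=\mathbb 1\{(t,Y_t)\in\mathcal B_z\}$ and $x=\kappa/4$. Put $\rho=\int_0^\infty\rho_z\,dz$. Then
$$\mathbb E\rho\le T^{1-\kappa/4}\sum_{t,i}s(t,i)\log_+\frac{s(t,i)}{e\,u(t,i)}\le T^{1-\kappa/4}\,l(s,u).$$
By (5.2), the last sum in (5.12) is at most
$$rp+7p\log(en/p)+\xi^*+T(G+2rp)+\frac\kappa4p\log(n/p)+\rho.$$

By (2.3), the terms containing $p$, here and in (5.12), add up to at most
$$\Bigl(\frac{CT}\tau+\frac7\kappa+\frac14\Bigr)\phi(p)\le\frac{\phi(\hat D)+\phi(D)}2$$
when $C_0$ is large. The result follows from (4.2), with $R_2=\phi(D)+U(m)+\xi^*+\rho$. $\square$

#### 5.1.4 Control of the missed change-points

**Proposition 5.5.** $\mathbb EF\le C(\phi(D)+\tau^{-\kappa}H)$.

*Proof.* Put
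$$b=\phi(D)/D,\qquad L=\log(en/D),\qquad\Delta=\lceil n/D\rceil,\qquad B=b\tau^\kappa.$$
Then $b\ge\max\{\tau r,\kappa L\}$ and $\log\Delta\le L$.

*A deterministic refinement.* Mark the multiples of $\Delta$, and the points where the integer part of $B^{-1}\sum_{v\le t}d(s_v,u_v)$ increases. Obtain $m'$ from $m$ by cutting at both ends of each cell that contains a mark. Then $D'=|m'|$ satisfies $D\le D'\le3D+2H/B$. Each $J\in m'$ is a single cell or satisfies
$$|J|<\Delta,\qquad\sum_{t\in J}d(s_t,u_t)<B.\tag{5.13}$$
By (2.1), $F\le F':=l(\bar s_{m'\vee\hat m},\bar s_{\hat m})$. It suffices to prove $\mathbb EF'\le CbD'$.

Let $K$ be an interval that is a union of cells and meets $p_K\ge2$ segments of $m'$. Call its intersections with these segments its *pieces* $I$. Define
$$q_K(i)=\frac1{|K|}\sum_I(1+\mu_I(i))+\frac1\Delta,\qquad g_I(i)=g(|I|q_K(i))\in[0,L].$$
Below, sums over $K$ run over the segments of $\hat m$ of this kind, since the others contribute nothing to $F'$. Each $J\in m'$ contains at most two of their pieces, and each such piece contains an endpoint of $J$.

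*Reduction to a linear statistic.* Since $\hat m$ is at least as good as $m'\vee\hat m$,
$$\gamma(\hat s_{\hat m})-\gamma(\hat s_{m'\vee\hat m})\le\phi(D')\le bD'.$$
Identity (3.2) and subadditivity then give
$$W:=\sum_{K,I}k(N_I,|I|q_K)\le bD'+2U(m')+3rD'.$$
By (4.2), both $W$ and $U(m')$ have expectation at most $CbD'$. By (3.2) and Lemma 3.1(c) and (a),
$$F'\le C\bigl(W+U(m')\bigr)+\sum_{K,I,i}\mu_I(i)(g_I(i)-3)_+,\qquad\sum_{K,I,i}N_I(i)g_I(i)\le W+2rD'.\tag{5.14}$$
We compare the two sums in (5.14) by chaining.

*Covering numbers.* The *type* of $K$ is the pair formed by the first and last segments of $m'$ that it meets. Within a type, we index the pieces by the segments of $m'$ that contain them. Only the two extreme pieces vary.

Let $y$ range over the powers of two in $[1,L]$. We divide each type into at most $\mathcal N(y)$ deterministic classes, on each of which every $g_I(i)$ varies by at most $y$. For this it is enough that, for both extreme pieces, each of the quantities
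$$\log|I|,\quad\log(1+\mu_I(1)),\quad\dots,\quad\log(1+\mu_I(r))$$
varies by at most $y/3$.

These quantities are constant if the segment of $m'$ is a cell. Otherwise they lie in $[0,L]$ and are monotone in the free endpoint. So we may always take $\mathcal N(y)=(1+3(r+1)L/y)^2$, for which $\log\mathcal N(y)\le C\log b$.

For $y\ge y_0:=12\log(2+2B)$ we can do better. By (5.13),
$$\bigl|\log(1+\mu_I(i))-\log(1+\nu_I(i))\bigr|\le\log(2+2B)\le y/12.$$
Since $\nu_I$ is proportional to $|I|$, it suffices that $\log|I|$ varies by at most $y/6$. We then take $\mathcal N(y)=(1+6L/y)^2$.

Now $y_0\le C\kappa\log b$, so $\min\{y_0,L\}\le\sqrt{y_0L}\le C\sqrt{b\log b}$. Therefore
$$\sum_yy\bigl(1+\log\mathcal N(y)\bigr)\le C\min\{y_0,L\}\log b+CL\le Cb.\tag{5.15}$$

*Chaining.* Choose a representative in each class, and regard its array $(g_I(i))$ as a function of $(t,i)$ that is constant in $t$ on the relevant segments of $m'$. For $K$ in the class, let $\mathcal E_y(K)$ be the set where this function exceeds $2y$. For $t$ in a piece $I$ of $K$, the pair $(t,i)$ belongs to $\mathcal E_y(K)$ if $g_I(i)>3y$, and only if $g_I(i)>y$. Hence
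$$\frac13(g_I(i)-3)_+\le\sum_yy\,\mathbb 1_{\mathcal E_y(K)}(t,i)\le2g_I(i).\tag{5.16}$$

For a given type, let $\Xi_y$ be the maximum over its intervals $K$ of
$$\tfrac14\bigl[\mu_K(\mathcal E_y(K))-2N_K(\mathcal E_y(K))\bigr].$$
These intervals have a common point. A Bernoulli variable $Z$ satisfies $\mathbb E\exp(\frac12\mathbb EZ-Z)\le1$. So (3.1), applied to each class, gives $\mathbb Ee^{\Xi_y}\le4\mathcal N(y)$.

For a type with $p$ pieces we use
$$\Xi_y\le\log\mathcal N(y)+p+e^{\Xi_y-p}/\mathcal N(y).$$
There are at most $D'$ types for each $p$. The selected segments have distinct types, and $\sum_Kp_K\le2D'$. Thus the sum $\Xi_y^{\rm tot}$ of the $\Xi_y$ over the selected types satisfies
$$\mathbb E\,\Xi_y^{\rm tot}\le CD'\bigl(1+\log\mathcal N(y)\bigr).$$
By (5.16),
$$\sum_{K,I,i}\mu_I(i)(g_I(i)-3)_+\le12\sum_{K,I,i}N_I(i)g_I(i)+12\sum_yy\,\Xi^{\rm tot}_y.$$
With (5.14) and (5.15), this gives $\mathbb EF'\le CbD'$. $\square$

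#### 5.1.5 Proof of part 1 of Theorem 2.2

Propositions 5.3 and 5.4 give
$$V\le C\tau^{-1/10}(G+V+R_2)+R_1.$$
For large $C_0$, it follows that $C_1V\le G+C(R_1+R_2)$. By (2.2) and (5.1),
$$\max\{l(s,\check s_{\hat m}),\,nh^2(s,\hat s_{\hat m})\}\le l(s,u)+F+C(R_1+R_2).$$
By the three propositions, the expectation of the right side is at most
$$\bigl(1+C\tau^{-\kappa}+C\tau^{1/10-\kappa/40}\bigr)\,l(s,u)+C\phi(D).$$
For large $C_0$, the first factor is at most $1+\tau^{-\kappa/50}$. Since $m$ was arbitrary, part 1 is proved. $\square$

### 5.2 The lower bound

We build a distribution with many weak spikes. A few of them produce a run of a rare letter, which forces a change-point that costs more than it gains.

Put $\varepsilon=\tau^{-21\kappa}$. The assumption $\varepsilon\ge n^{-1/4}$ implies $\kappa\le\log n$, and hence $r\le\beta\le\log^2(en)$. Let
$$M=\lfloor\sqrt n\rfloor,\qquad j=\Bigl\lfloor\frac{8\beta}{\log n}\Bigr\rfloor+1,\qquad p=\frac r{24j\log n}.$$
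For large $n_0$ and $C_0$, we have $j\le10\kappa$, $\max\{j,r\}\le M$ and $\tau^{-2}\le p<1$. In particular $p^j\ge6\varepsilon$.

Divide $\{1,\dots,M^2\}$ into $M$ consecutive *periods* of length $M$. Set $s(t,1)=p$ on the first $j$ points of each period, and $s(t,1)=0$ on its other points. On the at most $2M$ remaining points, set $s(t,1)=jp/M$. Everywhere put $s(t,2)=1-s(t,1)$.

Then $u=\bar s_{m_0}$ has $u(t,1)=jp/M$. The remaining points contribute nothing to $l(s,u)$, and each period contributes at most $jp(1+\log M)\le r/24$. Hence $l(s,u)\le Mr/24$.

Say that a period is *cut* if it is not contained in a segment of $\hat m$. Let $Q$ be the number of cut periods. By (2.1),
$$l(s,\check s_{\hat m})-l(s,u)=l(\bar s_{\hat m},\check s_{\hat m})-l(\bar s_{\hat m},u).\tag{5.17}$$

*The gain.* A whole period $I$ has $\mu_I=\nu_I$. By subadditivity, $l(\bar s_{\hat m},u)\le rQ/24$.

*The cost.* The letters $3,\dots,r$ never occur, so
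$$l(\bar s_{\hat m},\check s_{\hat m})\ge\sum_{K\in\hat m}\frac{(r-2)|K|}{|K|+r}\ge\frac16\sum_{K\in\hat m}\min\{|K|,r\}.$$
The last sum counts the points that are among the last $r$ points of their segment. Choose the last point of a segment in each of the second, fourth, sixth, … cut periods. The intervals of length $r$ ending at the chosen points are disjoint, and all their points are counted. So the sum is at least $r(Q-1)/2$, and (5.17) is at least $r(Q-2)/24$.

*The number of cut periods.* Consider one of the first $\lfloor M/2\rfloor$ periods, and suppose that its first $j$ letters all equal 1. This has probability $p^j$. We show that the period is then cut.

Suppose that it lies in a segment $K\in\hat m$. If $K$ contains $h\ge1$ whole periods, then it has at most $(h+2)j$ ones in $\{1,\dots,M^2\}$. If $K$ extends beyond $M^2$, then $|K|\ge M^2/2$. Hence
$$\frac{N_K(1)}{|K|}\le\frac{3j+4}M\le n^{-1/4}.$$
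Isolating the run of ones adds at most two segments. By (3.2), it lowers the contrast by at least
$$j\log\frac{|K|}{N_K(1)}\ge\frac j4\log n>2\beta.$$
This contradicts the definition of $\hat m$.

It follows that $\mathbb EQ\ge Mp^j/3\ge2M\varepsilon$. For $n\ge n_0$, we conclude that
$$\mathbb E\,l(s,\check s_{\hat m})-l(s,u)\ge\frac r{24}(2M\varepsilon-2)\ge\varepsilon\,l(s,u)+\frac r{24}(M\varepsilon-2)\ge\varepsilon\,l(s,u)+n^{1/5}.\qquad\square$$

## 6 Conclusion

The exhaustive penalized likelihood search of [8], followed by add-one smoothing, satisfies a Kullback–Leibler oracle inequality for every distribution. It attains the minimax order jointly in $n$, $r$ and the number of segments. For linear penalties, its leading constant becomes one when $\beta\log(\beta/r)$ reaches the order $\log^2n$.

The absolute constants have not been optimized, so the penalty still needs calibration in practice. The lower bound on the leading constant is proved only for $r\ge3$. The least-squares criterion and the CART collection of [8] are not treated here.
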